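# Optimal Transport Between Infinite Images: Uniqueness, Bias and Noise Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unpaired super-resolution networks are trained on patches and then applied convolutionally to images of any size. Their natural target is therefore a shift-equivariant optimal transport (OT) map between stationary random fields on $\mathbb Z^2$. Brenier's theorem does not cover this setting. We determine what remains of it, assuming only summable dependence in the data and arbitrarily weak sensor noise in the input. The output of every asymptotically optimal solver splits into one universal convolutional map and a residual of universal energy. The residual decorrelates completely when the sensor noise is redrawn. Consequently, there is at most one OT map, and it exists if and only if the optimum can be approached by uniformly robust maps. We then show that the residual can be nonzero, in which case no convolutional map is both unbiased and optimal. The plane is the critical case: on $\mathbb Z^d$ with $d\ge3$, uniqueness fails even for data with finite range of dependence.

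**Keywords:** optimal transport, stationary random fields, noise sensitivity

## 1 Introduction

Gazdieva et al. [9] study unpaired super-resolution (SR) through optimal transport. They show that a GAN with a content loss learns an OT map to a *biased* distribution, and they remove the bias with an OT solver. Their theory concerns images of one fixed size. Their large-scale experiment trains a convolutional network on small patches and evaluates it on entire images.

This practice presumes that OT maps between patches approach a single convolutional OT map as the patch grows. Brenier's theorem [3] gives a map for each patch size, but does not relate different sizes. When an equivariant OT map exists between ergodic laws is a problem posed by Kolesnikov and Zaev [12, §1]. We study it for images, with no convexity or weak-interaction assumption.

**Contributions.**

1. **Theory I.** We prove a substitute for Brenier's theorem in the plane (Theorem 1). It gives uniqueness of the OT map, an exact criterion for its existence, and a description of all asymptotically optimal solvers.
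2. **Theory II.** We construct data that satisfy the same assumptions and have no OT map (Theorem 2). For these data, the weak limit of every solver is biased, even without a regularization term.
3. **Theory III.** We show that uniqueness fails for volumes (Theorem 3). It also fails for images if sensor noise is replaced by the existence of patch densities (Example 1).

**Notation.** A *field* is $x=(x_v)_{v\in\mathbb Z^d}$ with $x_v\in\mathbb R^p$. Its restriction to $I$ is $x_I$, and its shifts are $(\theta_vx)_w=x_{v+w}$. A measurable map is *equivariant* if it commutes with shifts. Distances between sites are in $\ell^\infty$, and $\|\cdot\|$ is the $L^2$ norm of a random vector. Unless stated otherwise, $d=2$.

## 2 Unpaired Restoration of Entire Images

**Data.** Let $\omega,U,\zeta$ be fields of i.i.d. uniform labels in $[0,1]$, with $\omega$ independent of $U$. The degraded law $\mathbb P$ and the clean law $\mathbb Q$ are the laws of
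$$x_v=F(\theta_v\omega,U_v),\qquad y_v=G(\theta_v\zeta),$$
where $F,G$ are square integrable with values in $\mathbb R^p$. We regard $\omega$ as the scene and $U$ as sensor noise. For $r\ge1$, put
$$\delta(r)=\big\|x_0-\mathbb E[x_0\mid U_0,(\omega_w)_{|w|<r}]\big\|+\big\|y_0-\mathbb E[y_0\mid(\zeta_w)_{|w|<r}]\big\|.$$
We make two assumptions.

- **(A1) Sensor noise.** For almost every $\omega$, the vector $F(\omega,U_0)$ has a density.
- **(A2) Summable dependence.** $\sum_r\delta(r)<\infty$.

For example, $\mathbb Q$ may be produced from i.i.d. noise by any convolutional generator with a finite receptive field. The input may be any finite-range degradation of such an image, plus Gaussian noise of any positive variance. The target need not have a density.

**Solvers.** Let $\mathrm{Cost}(\mathbb P,\mathbb Q)$ be the least quadratic cost per pixel, defined in (1) below. A *solver sequence* consists of fields $y^k=T_k(x,\xi^k)$ such that
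$$\mathrm{Law}(y^k)\to\mathbb Q\ \text{ weakly},\qquad \limsup_k\mathbb E|x_0-y^k_0|^2\le\mathrm{Cost}(\mathbb P,\mathbb Q).$$
Here $T_k$ is equivariant, and $\xi^k$ is a stationary seed field independent of $(\omega,U)$. The seed may be trivial.

The sequence is *robust* if for each $\varepsilon>0$ there is $\eta>0$ such that
$$\|x_0-x_0^\circ\|\le\eta\quad\Longrightarrow\quad\sup_k\|T_k(x,\xi^k)_0-T_k(x^\circ,\xi^k)_0\|\le\varepsilon$$
for all stationary couplings $(x,x^\circ)$ of $\mathbb P$ with itself that are independent of the seeds. Convolutional networks with uniformly bounded $\ell^2$ Lipschitz constants are robust, however fast their receptive fields grow.

## 3 Background on Optimal Transport

**Primal form.** A *plan* is a jointly stationary coupling of $\mathbb P$ and $\mathbb Q$. Following [10], set
$$\mathrm{Cost}(\mathbb P,\mathbb Q)=\min_{\text{plans}}\mathbb E|x_0-y_0|^2,\qquad \rho=\max_{\text{plans}}\mathbb E\langle x_0,y_0\rangle.\tag{1}$$
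The two problems have the same optimizers, which exist by weak compactness. An *OT map* is an equivariant $T$ for which $(x,T(x))$ is an optimal plan.

**Dual form on a patch.** Let $I$ be a finite square. By (A1), $\mathbb P_I$ has a density. Brenier's theorem [3], [16, Theorems 2.9, 2.12] gives a convex $\varphi_I$ whose gradient $T_I$ is the OT map from $\mathbb P_I$ to $\mathbb Q_I$. Moreover, $\varphi_I\in L^1(\mathbb P_I)$, its conjugate $\varphi_I^*$ is in $L^1(\mathbb Q_I)$, and their integrals add up to
$$M_I=\mathbb E\langle x_I,T_I(x_I)\rangle.$$
We abbreviate $T_I(x_I)$ to $T_I(x)$. Define the duality gap
$$D_I(x,y)=\varphi_I(x_I)+\varphi_I^*(y_I)-\langle x_I,y_I\rangle.$$
If $\varphi_I$ is differentiable at $\tilde x_I$, then the tangent inequality and the definition of $\varphi_I^*$ give
$$\sum_{v\in I}\langle y_v-T_I(\tilde x)_v,\ \tilde x_v-x_v\rangle\le D_I(x,y).\tag{2}$$

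**Optimal transport between stationary laws.** Rüschendorf and Sei [15] show that sliding sums of gradients of a convex function are optimal for their own push-forwards. Kolesnikov and Zaev [12] obtain maps when finite-dimensional duality gaps tend to zero. They also treat certain stationary sources with a standard Gaussian target. For images, the expected gap can grow like the perimeter of the patch.

**Disordered systems.** Our proof of Theorem 1 adapts the comparison of volume fluctuations with boundary energy due to Imry and Ma [11] and Aizenman and Wehr [1]. Quantitative versions appear in [4, 5]. Arguin, Newman and Stein [2] relate multiple ground states to sensitivity to disorder. Those works start from a given Hamiltonian. In OT, the potential is unknown and need not be local, and both marginals must be preserved exactly.

## 4 Optimal Transport of Infinite Images

All optimal plans have the same conditional mean. Side information that is independent of the sensor noise cannot improve on it.

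**Lemma 1 (The conditional mean is universal).** *Assume (A1) and (A2). There is an equivariant map $\bar T$ with the following property. Let $(\omega,U,y,h)$ be jointly stationary, where $h$ is any field. If $(x,y)$ is an optimal plan and $U$ is independent of $(\omega,h)$, then*
$$\mathbb E[y_0\mid\omega,h,U]=\bar T(x)_0.$$

Any optimal plan can be extended by drawing $(\omega,U)$ from its conditional law given $x$. Taking $h=0$ gives $\mathbb E[y_0\mid x]=\bar T(x)_0$. Thus $\bar T$ depends only on $\mathbb P$ and $\mathbb Q$. So does the *defect*
$$\Delta=\mathbb E_{\mathbb Q}|y_0|^2-\mathbb E_{\mathbb P}|\bar T(x)_0|^2,$$
which equals $\mathbb E|y_0-\bar T(x)_0|^2$ under every optimal plan.

**Lemma 2 (The universal map is optimal for its own output).** *The map $\bar T$ is an OT map from $\mathbb P$ to $\bar T_\#\mathbb P$. It satisfies $\bar T_\#\mathbb P=\mathbb Q$ if and only if $\Delta=0$.*

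Our main theorem describes how every solver relates to $\bar T$.

**Theorem 1 (A Brenier theorem for images).** *Assume (A1) and (A2). For a solver sequence, write $y^k=\bar T(x)+e^k$.*

1. *$\mathbb E|e_0^k|^2\to\Delta$, and $\mathbb E\langle e_0^k,f(x)\rangle\to0$ for every $f\in L^2(\mathbb P;\mathbb R^p)$.*
2. *$\mathbb E[e_0^k\mid\omega,\xi^k]\to0$ in $L^2$.*

*Moreover, the following are equivalent:*

- *(a) $\Delta=0$;*
- *(b) an OT map from $\mathbb P$ to $\mathbb Q$ exists;*
- *(c) a robust solver sequence exists.*

*In that case $\bar T$ is the only OT map, it induces the only optimal plan, and every solver sequence converges to it in $L^2$.*

Part 2 says that two photographs of one scene, processed with the same seed, receive asymptotically uncorrelated residuals. This remains true when the photographs are arbitrarily close, because almost all of the noise can be counted as part of the scene.

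The defect can be positive.

**Theorem 2 (An OT map need not exist).** *For each $\beta\in[0,1)$ there are laws $\mathbb P,\mathbb Q$ on $(\mathbb R^2)^{\mathbb Z^2}$ such that:*

1. *the pixels of $\mathbb P$ are i.i.d. with a smooth density, and have all moments if $\beta=0$;*
2. *(A1) holds and $\sum_r r^\beta\delta(r)<\infty$;*
3. *there are deterministic equivariant maps $T_k$ with $(T_k)_\#\mathbb P=\mathbb Q$ whose costs tend to $\mathrm{Cost}(\mathbb P,\mathbb Q)$;*
4. *$\Delta>0$.*

> **Corollary 1.** *For these data, no equivariant map is both unbiased and optimal. No solver sequence is robust. Every deterministic solver sequence converges weakly in $L^2$ to the same biased map, and has no strongly convergent subsequence.*

The construction uses a hierarchy of Reed–Solomon codes. At each level, choosing the best of many codewords makes very different images almost equally cheap, as in Derrida's random energy model [6].

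In higher dimensions, even uniqueness fails.

**Theorem 3 (Non-uniqueness for volumes).** *For every $d\ge3$ there are fields on $\mathbb Z^d$ that satisfy (A1), have $\delta(r)=0$ for $r\ge2$, and admit two distinct OT maps.*

**Example 1.** On $\mathbb Z^2$ there are finitely dependent $\mathbb P,\mathbb Q$ with two distinct OT maps, although every patch of $\mathbb P$ has a density (Appendix C). Hence (A1) cannot be replaced by Brenier's hypothesis on patches.

**Remarks.** Inputs and outputs above have the same resolution. For a linear convolutional upsampler, group the output pixels into blocks indexed by $\mathbb Z^2$. Over plans,
$$\mathbb E|\mathrm{Up}(x)_0-y_0|^2=\mathrm{const}-2\,\mathbb E\langle x_0,(\mathrm{Up}^{\top}y)_0\rangle.$$
The results then describe $\mathrm{Up}^\top y$, the part of the output on which optimality depends. We do not treat perceptual costs.

## 5 Relation to Patch Solvers and Regularized GANs

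**Patch solvers.** Tile the plane by $n\times n$ squares with a uniformly random offset, and apply the exact patch map on each tile. A fixed window lies inside one tile with probability tending to one, so the output law tends to $\mathbb Q$. The cost is at most (1), because every plan restricts to a coupling of patches.

This is therefore a solver sequence, with the offset as its seed. If $\Delta=0$, exact patch training recovers the OT map of the entire image. If $\Delta>0$, the mean squared distance to $\bar T$ tends to $\Delta$, and larger patches do not remove it.

**Regularized GANs.** Let $\mathcal D\ge0$ satisfy $\mathcal D(\mathbb Q,\mathbb Q)=0$, and suppose that $\mathcal D(\mathbb Q_k,\mathbb Q)\to0$ implies weak convergence. Consider the equivariant version of the objective in [9]:
$$\mathcal D(T_\#\mathbb P,\mathbb Q)+\lambda\,\mathbb E|x_0-T(x)_0|^2.$$
Suppose unbiased maps approach the cost (1), as they do when $\Delta=0$ and in Theorem 2. Then the infimum is at most $\lambda\,\mathrm{Cost}(\mathbb P,\mathbb Q)$. Maps within $o(\lambda)$ of the infimum thus form a solver sequence as $\lambda\to0$. For the data of Theorem 2, their distributional bias disappears only at the price of robustness.

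Ohayon, Michaeli and Elad [14] prove a tradeoff between perception and robustness caused by non-invertible degradations. The obstruction here has a different origin, since every finite patch has a unique deterministic OT map.

| Domain | Is an OT map unique? | Does one exist? |
|---|---|---|
| Finite patch | Yes [3] | Always [3] |
| $\mathbb Z^2$ | Yes | Exactly when a robust solver exists, which can fail |
| $\mathbb Z^d$, $d\ge3$ | Not in general | Not characterized here |

*Table 1: Quadratic OT under (A1) and (A2).*

## 6 Conclusion

For stationary images with sensor noise and summable dependence, quadratic OT determines one convolutional map and one number $\Delta$. The number measures how much output detail every asymptotically optimal solver must derive from the sensor noise. An unbiased optimal map exists exactly when it is zero.

We give no convergence rates. The data in Theorem 2 are artificial, and their dependence decays polynomially. We do not decide whether $\Delta>0$ is possible in the plane when both laws have finite range.

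## References

1. Aizenman, M., Wehr, J.: Rounding effects of quenched randomness on first-order phase transitions. Commun. Math. Phys. 130 (1990)
2. Arguin, L.-P., Newman, C.M., Stein, D.L.: A relation between disorder chaos and incongruent states in spin glasses on $\mathbb Z^d$. Commun. Math. Phys. 367 (2019)
3. Brenier, Y.: Polar factorization and monotone rearrangement of vector-valued functions. Commun. Pure Appl. Math. 44 (1991)
4. Chatterjee, S.: On the decay of correlations in the random field Ising model. Commun. Math. Phys. 362 (2018)
5. Dario, P., Harel, M., Peled, R.: Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711
6. Derrida, B.: Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B 24 (1981)
7. Ding, J., Zhuang, Z.: Long range order for random field Ising and Potts models. arXiv:2110.04531
8. Fisher, D.S., Fröhlich, J., Spencer, T.: The Ising model in a random magnetic field. J. Stat. Phys. 34 (1984)
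9. Gazdieva, M., Mokrov, P., Rout, L., Korotin, A., Kravchenko, A., Filippov, A., Burnaev, E.: An optimal transport perspective on unpaired image super-resolution. arXiv:2202.01116
10. Gray, R.M., Neuhoff, D.L., Shields, P.C.: A generalization of Ornstein's $\bar d$ distance with applications to information theory. Ann. Probab. 3 (1975)
11. Imry, Y., Ma, S.-K.: Random-field instability of the ordered state of continuous symmetry. Phys. Rev. Lett. 35 (1975)
12. Kolesnikov, A.V., Zaev, D.A.: Optimal transportation of processes with infinite Kantorovich distance. Independence and symmetry. arXiv:1303.7255
13. Mattis, D.C.: Solvable spin systems with random interactions. Phys. Lett. A 56 (1976)
14. Ohayon, G., Michaeli, T., Elad, M.: The perception-robustness tradeoff in deterministic image restoration. arXiv:2311.09253
15. Rüschendorf, L., Sei, T.: On optimal stationary couplings between stationary processes. arXiv:1108.4086
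16. Villani, C.: Topics in Optimal Transportation. American Mathematical Society (2003)

## Appendix A. Proofs of Lemmas 1, 2 and Theorem 1

In this appendix, constants $C$ depend only on $\|x_0\|$, $\|y_0\|$ and $\sum_r\delta(r)$.

### A.1 Patching couplings

A *label coupling* is a coupling of $(\omega,U)$ with $\zeta$. A coupling of $(\omega,U)$ with $y\sim\mathbb Q$ extends to one by drawing $\zeta$ from its conditional law given $y$. This extension preserves stationarity. In the same way we obtain a label coupling $\gamma^I$ under which $y_I=T_I(x)$.

Take a partition of $\mathbb Z^2$ and a label coupling $\gamma_A$ for each part $A$. Sample $(\omega,U)$. Independently for each $A$, draw $\zeta_A$ from its conditional law under $\gamma_A$ given $(\omega_A,U_A)$.

The triples $(\omega_A,U_A,\zeta_A)$ are independent, and each has the same law as under $\gamma_A$. Hence $\zeta$ is i.i.d., and the image $\hat y$ that it generates has law exactly $\mathbb Q$.

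For $v\in A$, let $r_v$ be the distance from $v$ to $A^c$. Replacing both pixels by their local approximations from the definition of $\delta(r_v)$ gives
$$\big|\mathbb E\langle x_v,\hat y_v\rangle-\mathbb E_{\gamma_A}\langle x_v,y_v\rangle\big|\le C\delta(r_v).\tag{3}$$

Apply this to a tiling by translates of an $n\times n$ square $I$, using translates of $\gamma^I$. Averaging over offsets produces a plan. At most $4n$ sites of a tile have any given value of $r_v$, so
$$M_I\le n^2\rho+Cn.\tag{4}$$

### A.2 Proof of Lemma 1

**Step 1: the candidate map.** For $I=\{1,\dots,n\}^2$, let
$$t_n(x)=n^{-2}\sum_{v\in I}T_I(\theta_{-v}x)_v.$$
Then $\|t_n\|\le\|y_0\|$. Fix a sequence of powers of two along which $t_n$ converges weakly in $L^2(\mathbb P)$ to a Borel function $t$. Set $\bar T(x)_v=t(\theta_vx)$.

Let $(\omega,U,y,h)$ be as in the lemma. Extend it by labels $\zeta$, and call the joint law $\pi$. Let $U^\circ$ be a copy of $U$ independent of everything else, and put $x_v^\circ=F(\theta_v\omega,U_v^\circ)$. Write $x^{(v)}$ for $x$ with $x_v$ replaced by $x_v^\circ$. It has law $\mathbb P$.

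Fix an integer $R$. Let $\chi_0\in[0,1]$ be a measurable function of $U_0^\circ$ and $(\omega_w,h_w,U_w)_{|w|<R}$. Denote its translates by $\chi_v$, and put $b_v=\chi_v(x_v^\circ-x_v)$. Steps 2–4 prove
$$\mathbb E\langle y_0-t(x^{(0)}),b_0\rangle\le0.\tag{5}$$

**Step 2: inserting $\pi$ into a large patch.** Fix $\lambda>0$ and an integer $N$. For $1\le j\le N$, partition $I$ into dyadic squares of side $L_j=2^{-j}n$. We take $n$ so large that $L_N\ge\lambda$.

For each such square $B$, patch $\pi$ on $B$ with $\gamma^I$ on $B^c$. When drawing $\zeta_B$, draw $h_B$ jointly with it. Denote the results by $\hat y^B$ and $h^B$. Use the same $(\omega,U)$ for all squares, with conditionally independent draws.

The conditional law of $h^B$ given $(\omega,U)$ depends only on $\omega_B$. Hence $U$ is independent of $(\omega,(h^B)_B)$.

Let $B$ have side $L$. Since $\pi$ is optimal, (3) gives
$$\mathbb E D_I(x,\hat y^B)\le\sum_{v\in B}\big(\mathbb E\langle x_v,T_I(x)_v\rangle-\rho\big)+C\sum_{r\le n}(L+r)\delta(r).$$
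By (A2), $\sum_{r\le n}r\delta(r)=o(n)$. For fixed $N$ and large $n$, the last term is thus at most $CL$. Summing over the squares of one size and using (4), we get
$$\sum_{B\text{ of side }L}\mathbb E D_I(x,\hat y^B)\le Cn^2/L.\tag{6}$$

**Step 3: perturbing the noise.** For $v\in B$, define $\chi_v^B$ using $h^B$ in place of $h$. Set it to zero if $r_v<R$. Put $b_v^B=\chi_v^B(x_v^\circ-x_v)$.

Let $\Gamma$ be an independent, uniformly random coset of $R\mathbb Z^2$. At each $v\in B\cap\Gamma$, replace $U_v$ by $U_v^\circ$ with probability $\lambda\chi_v^B/L$, using independent coins. Call the resulting noise $\tilde U$ and the resulting image $\tilde x$.

Let $\mathcal G$ be generated by $\Gamma$, $\omega$, all the $h^B$, and $U_{\Gamma^c}$. Given $\mathcal G$, each $\chi_w^B$ with $w\in B\cap\Gamma$ is a function of $(U_w,U_w^\circ)$ alone. The variables $\tilde U_w$ are therefore conditionally independent, with densities $1+\eta_w^B$, where
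$$\eta_w^B(u)=\frac\lambda L\int_0^1\big[\chi_w^B(u',u)-\chi_w^B(u,u')\big]\,du'.$$
We have $|\eta_w^B|\le\lambda/L$ and $\int\eta_w^B=0$. In particular, $\tilde x_I$ has a density, so (2) applies to $x,\hat y^B,\tilde x$.

Write $\mathbb E_v=\mathbb E[\,\cdot\mid v\in\Gamma]$ and
$$Z_v^B=\prod_{w\in B\cap\Gamma,\ w\ne v}\big(1+\eta_w^B(U_w)\big).$$
Take expectations in (2). The term at $v$ vanishes unless $U_v$ is replaced. In its part involving $T_I$, the replacements at other sites amount to the change of density $Z_v^B$. Therefore
$$\frac{\lambda}{R^2L}\sum_{v\in B}\Big(\mathbb E\langle\hat y_v^B,b_v^B\rangle-\mathbb E_v\langle T_I(x^{(v)})_v,Z_v^Bb_v^B\rangle\Big)\le\mathbb E D_I(x,\hat y^B).$$

Use a superscript $j$ for the square of side $L_j$ that contains $v$. By (6), for each $j$,
$$\frac1{n^2}\sum_{v\in I}\Big(\mathbb E\langle\hat y_v^j,b_v^j\rangle-\mathbb E_v\langle T_I(x^{(v)})_v,Z_v^jb_v^j\rangle\Big)\le\frac{CR^2}\lambda.\tag{7}$$

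**Step 4: averaging over scales.** Let $v\in\Gamma$, and condition on $\mathcal G,U_v,U_v^\circ$. This fixes every $b_v^j$, and each $Z_v^j$ has conditional mean one.

For $i\le j$, the conditional mean of $Z_v^iZ_v^j$ is a product of at most $L_j^2$ factors. Each factor is within $\lambda^2/(L_iL_j)$ of one. Thus the conditional covariance is at most
$$\exp(\lambda^2L_j/L_i)-1\le e^{\lambda^2}2^{-(j-i)}$$
in absolute value. This estimate is where $d=2$ matters. Since $|b_v^j|\le|x_v^\circ-x_v|$, it follows that
$$\mathbb E_v\Big|\frac1N\sum_{j=1}^N(Z_v^j-1)b_v^j\Big|^2\le\frac{Ce^{\lambda^2}}N.$$
Also $\|T_I(x^{(v)})_v\|=\|y_0\|$. After averaging (7) over $j$, we may therefore replace every $Z_v^j$ by $1$, with error at most $Ce^{\lambda^2/2}N^{-1/2}$. The remaining terms do not involve $\Gamma$.

Now let $n\to\infty$ along the chosen sequence. For each fixed $r$, the proportion of sites with $r_v\le r$ tends to zero. If $r_v\ge R$, the argument for (3) gives
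$$\mathbb E\langle\hat y_v^j,b_v^j\rangle=\mathbb E\langle y_0,b_0\rangle+O(\delta(r_v)).$$

For the other term, the independence of $U$ and $(\omega,h)$ gives
$$\mathbb E[\chi_v^B\mid\omega,U,U^\circ]=\mathbb E_\pi[\chi_v\mid\omega_B,U,U^\circ].$$
By martingale convergence, its $L^2$ distance to $\mathbb E_\pi[\chi_v\mid\omega,U,U^\circ]$ tends to zero as $r_v\to\infty$, uniformly in $B$. The difference is bounded, so this remains true after multiplication by $x_v^\circ-x_v$. By stationarity,
$$\frac1{n^2}\sum_{v\in I}\mathbb E\langle T_I(x^{(v)})_v,b_v^j\rangle=\mathbb E\langle t_n(x^{(0)}),b_0\rangle+o(1)\longrightarrow\mathbb E\langle t(x^{(0)}),b_0\rangle.$$

The left side of (5) is thus at most $CR^2/\lambda+Ce^{\lambda^2/2}N^{-1/2}$. Letting $N\to\infty$ and then $\lambda\to\infty$ proves (5).

**Step 5: Minty's argument.** Put $\bar y=\mathbb E[y_0\mid\omega,h,U]$. Since $R$ and $\chi_0$ are arbitrary, (5) implies
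$$\langle\bar y-t(x^{(0)}),x_0^\circ-x_0\rangle\le0\quad\text{a.s.}\tag{8}$$

Condition on $\omega,h,(U_w)_{w\ne0}$. Then $x_0$ and $x_0^\circ$ are independent with a common density. Let $E$ be the set where this density is positive. Let $g(a)$ be the value of $t$ when the pixel at $0$ is set to $a$. Almost surely, $x_0$ is a Lebesgue density point of $E$ and a point of approximate continuity of $g$.

Suppose $u=\bar y-g(x_0)\ne0$. Then the points $a\in E$ satisfying
$$\langle u,a-x_0\rangle>\tfrac12|u||a-x_0|,\qquad|g(a)-g(x_0)|<\tfrac12|u|$$
have positive measure. Each violates (8). Hence $\bar y=g(x_0)=t(x)$ almost surely. ∎

### A.3 Proof of Lemma 2

Any plan between $\mathbb P$ and $\bar T_\#\mathbb P$ can be written as $(x',\bar T(x))$, with $(x',x)$ stationary and $x\sim\mathbb P$. Attach $y$ so that $(x,y)$ is optimal and $y$ is conditionally independent of $x'$ given $x$. Then
$$\mathbb E\langle x_0',\bar T(x)_0\rangle=\mathbb E\langle x_0',y_0\rangle\le\rho=\mathbb E\langle x_0,\bar T(x)_0\rangle.$$
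This proves optimality. If $\Delta=0$, then $y=\bar T(x)$ almost surely. Conversely, $\bar T_\#\mathbb P=\mathbb Q$ gives $\Delta=0$ by definition. ∎

### A.4 Proof of Theorem 1

Put $h_v^k=\mathbb E[e_v^k\mid\omega,\xi^k]$. The stationary fields $(\omega,U,x,\bar T(x),y^k,h^k)$ are tight. Take any weakly convergent subsequence, with limit $(\omega,U,x,\bar T(x),y,h)$. The independence of $U$ and $(\omega,h^k)$ passes to the limit.

The pair $(x,y)$ is a plan, and Fatou's lemma gives
$$\mathrm{Cost}(\mathbb P,\mathbb Q)\le\mathbb E|x_0-y_0|^2\le\liminf_k\mathbb E|x_0-y_0^k|^2\le\limsup_k\mathbb E|x_0-y_0^k|^2\le\mathrm{Cost}(\mathbb P,\mathbb Q).$$
So this plan is optimal, and $|x_0-y_0^k|^2$ is uniformly integrable along the subsequence. The same then holds for $|e_0^k|^2$ and $|h_0^k|^2$. Lemma 1 yields
$$\mathbb E|e_0^k|^2\to\Delta,\qquad \mathbb E|h_0^k|^2=\mathbb E\langle e_0^k,h_0^k\rangle\to\mathbb E\langle y_0-\bar T(x)_0,h_0\rangle=0.$$
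It also yields $\mathbb E\langle e_0^k,f(x)\rangle\to0$ for bounded continuous $f$, and hence for all $f\in L^2(\mathbb P)$. The subsequence was arbitrary, so parts 1 and 2 follow.

**(a) implies (b).** If $\Delta=0$, every optimal plan satisfies $y=\bar T(x)$. Together with part 1, this also proves the final assertions.

**(b) implies (c).** Let $f\in L^2(\mathbb P)$. Approximating $f$ by Lipschitz functions of finitely many pixels shows that
$$\|f(x)-f(x^\circ)\|\to0\quad\text{as}\quad\|x_0-x_0^\circ\|\to0,\tag{9}$$
uniformly over stationary couplings of $\mathbb P$ with itself. Thus an OT map, taken as a constant sequence, is robust.

**(c) implies (a).** Move the first $j$ binary digits of each $U_v$ into $\omega_v$. This is another representation of $\mathbb P$ satisfying (A1) and (A2), so part 2 applies to it. Let $x^\circ$ be obtained by redrawing all the remaining digits. By martingale convergence, $\|x_0-x_0^\circ\|\to0$ as $j\to\infty$.

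Let $e^{k,\circ}$ be the residual at $x^\circ$, computed with the same seed. The two residuals are conditionally i.i.d. given the new scene and the seed. For each fixed $j$, parts 1 and 2 give $\mathbb E|e_0^k-e_0^{k,\circ}|^2\to2\Delta$. Hence
$$\sqrt{2\Delta}\le\sup_k\|T_k(x,\xi^k)_0-T_k(x^\circ,\xi^k)_0\|+\|\bar T(x)_0-\bar T(x^\circ)_0\|.$$
By robustness and (9), the right side tends to zero as $j\to\infty$. ∎

## Appendix B. Proof of Theorem 2

Notation in this appendix is local. Constants $c_0,C>0$ are absolute, and $k_0$ is a sufficiently large integer. The *density* of a stationary random set is the probability that it contains $0$. For $k\ge k_0$, put
$$L_k=2^{k^2},\quad B_k=5k,\quad M_k=(3kL_{k+1}/L_k)^2,\quad D_k=\lceil M_k/k^{13}\rceil,\quad S_k=B_kD_k,$$
$$J_k=(k!)^{12},\qquad s_k=2^{-5k}L_k^{-\beta},\qquad A_k=J_k/s_k.$$
Let $\mathbb F_k$ be the field with $2^{B_k}$ elements, identified additively with binary words of length $B_k$. Note that $M_k\le|\mathbb F_k|$.

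### B.1 The two laws

**A random forest.** Give the sites i.i.d. types $\tau_v$. A site is a *$k$-node* with probability $L_k^{-2}$ and a *$k$-slot* with probability $k^2L_k^{-2}$. Otherwise it is *blank*, which we regard as the lowest level.

A $k$-node is *active* if no other $k$-node is within distance $L_k$, and at least $B_k$ $k$-slots are at distance less than $L_k/2$. It *owns* the lexicographically first $B_k$ of those slots. No slot has two owners. Active $k$-nodes have density between $c_0L_k^{-2}$ and $L_k^{-2}$.

The *parent* of an active $k$-node $c$ is the nearest active $(k+1)$-node $a$ within distance $kL_{k+1}$, with ties broken lexicographically. If there is none, $c$ is an *orphan*. The search region contains at least $c_0k^2$ disjoint squares of side $4L_{k+1}$ that avoid $c$. Independently, each has an active $(k+1)$-node in its central square of side $L_{k+1}$ with probability at least $c_0$. Thus
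$$\text{density of orphans of level }k\ \le Ck^{-4}L_k^{-2}.\tag{10}$$

The displacements $c-a$ of distinct children lie in distinct cells of a grid of mesh $L_k$. At most $M_k$ cells are possible. Number them by distinct elements of $\mathbb F_k$, and let $\alpha_c$ be the number assigned to $c$.

**States.** Let $V_k$ be the space of polynomials of degree less than $D_k$ over $\mathbb F_k$. Fix nested binary subspaces $V_k^0\subset\dots\subset V_k^{S_k}=V_k$ with $\dim V_k^j=j$. The state spaces are
$$Z_{k_0}=\{0\},\qquad Z_{k+1}=V_k^{j_k+B_{k+1}},$$
where the integers $j_k$ are chosen recursively in B.3. Fix a binary linear surjection $z\mapsto[z]$ from $Z_{k+1}$ to $\mathbb F_{k+1}$ with kernel $V_k^{j_k}$. At level $k_0$, set $[0]=0$.

A state field $z$ assigns to each site one element of each $Z_k$. At a $k$-node $c$, only the element $z_c\in Z_k$ is used.

**The target.** Let $\mu(\tau_v)$ equal $A_k$ at $k$-nodes, $-A_k$ at $k$-slots, and $0$ at blanks. Define an image $Y(\tau,z)$ whose first channel is $\mu(\tau_v)$. For a $k$-node $c$ with parent $a$, form the word
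$$w_c=[z_c]+z_a(\alpha_c).$$
At the $i$th slot owned by $c$, the second channel equals $s_k(-1)^{w_{c,i}}$. It is zero at all other sites. Let $\mathbb Q$ be the law of $Y(\tau,z)$ when the states are independent and uniform.

The level-$k$ contribution to the second channel has norm at most $ks_k/L_k$. It depends only on labels within distance $2kL_{k+1}$. Consequently,
$$\sum_r r^\beta\delta(r)\le\sum_k(2kL_{k+1})^{1+\beta}\frac{ks_k}{L_k}\le C\sum_kk^32^{-k}<\infty,$$
since the source below contributes nothing to $\delta$.

**The source.** Using i.i.d. types as above, let
$$x_v=\big(\mu(\tau_v)+N_v,\ A(v)N_v'\big).$$
Here $A(v)=A_k$ at $k$-slots and $A(v)=1$ elsewhere. The variables $N_v,N_v'$ are independent of each other and of the types. The $N_v$ have a smooth density supported in $[-1,1]$. The $N_v'$ have a smooth symmetric density supported in $\{1\le|u|\le2\}$.

The pixels are i.i.d. with a smooth density, and $x_v$ determines $\tau_v$. Their moment of order $q$ is finite whenever $q\beta<2$. This proves parts 1 and 2.

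### B.2 It suffices to preserve types

Let $\rho^*$ be the supremum of $\mathbb E\langle x_0,Y(\tau,z)_0\rangle$ over jointly stationary $(x,z)$, where $\tau$ is read from $x\sim\mathbb P$. We claim that $\rho\le\rho^*$.

Extend any plan to a stationary triple $(x,\tau',z)$ with $y=Y(\tau',z)$, and replace $\tau'$ by $\tau$. Let $\epsilon_k$ be the probability that $\tau_0\ne\tau_0'$ and the higher of their levels is $k$.

Write $\mu=\mu(\tau_0)$ and $\mu'=\mu(\tau_0')$. They have the same law, and $|\mu-\mu'|\ge A_k/2\ge4$ on the event defining $\epsilon_k$. The gain in the first channel is therefore
$$\mathbb E(\mu+N_0)(\mu-\mu')\ge\mathbb E\big[\tfrac12|\mu-\mu'|^2-|\mu-\mu'|\big]\ge\frac1{16}\sum_kA_k^2\epsilon_k.$$

In the second channel, a mismatched site of level $k$ loses at most $4A_k$. A matched site can change only if it is an $i$-slot that is owned in one of the two forests. It then loses at most $4J_i$.

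Such a change requires a mismatch of level at least $i$ within distance $2iL_{i+1}$. A ball of this radius contains at most $CM_iB_i$ owned $i$-slots in either forest. By stationarity, the expected loss per site is at most
$$\sum_k\epsilon_k\Big(4A_k+C\sum_{i\le k}M_iB_iJ_i\Big).$$
For large $k_0$ this does not exceed the gain, because $A_k^2\ge2^{10k}J_k^2$. The claim follows.

### B.3 Most symbols are cheap

For a $k$-node $c$, let $w_c^*$ be the word that records the signs of the second source channel at its slots. Displaying $w$ instead of $w_c^*$ lowers the inner product by a penalty $P_c(w)$, where
$$P_c(w_c^*)=0,\qquad 2J_k\le P_c(w)\le4B_kJ_k\quad(w\ne w_c^*).$$
Computing $\rho^*$ amounts to minimizing the penalty per site, summed over nodes that have parents.

Let $H_c(z)$ be the least total penalty of the strict descendants of $c$, given $z_c=z$. Then
$$G_c(u)=\min_{z\in Z_k}\big[H_c(z)+P_c([z]+u)\big],\qquad H_a(z)=\sum_{c\text{ child of }a}G_c(z(\alpha_c)).\tag{11}$$
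The second formula defines $H_a$ on all of $V_k$. Each $G_c$ has oscillation at most $4B_kJ_k$.

For $k>k_0$, define the *regret* of a symbol $b\in\mathbb F_k$ by
$$R_c(b)=\min_{[z]=b}H_c(z)-\min_{Z_k}H_c.$$
Call $b$ *expensive* if $R_c(b)\ge2J_k$, and let $\phi_c$ be the fraction of expensive symbols. Every nonzero penalty is at least $2J_k$. Hence
$$u+w_c^*\text{ is not expensive}\ \Longrightarrow\ \text{every minimizer in }G_c(u)\text{ has }[z]=u+w_c^*.\tag{12}$$

We use a standard consequence of Hoeffding's lemma. Consider $2^S$ centered sums. Suppose each has at most $M$ independent terms, and each term ranges over an interval of length at most $K$. Then
$$\text{the expected maximum of the sums is at most }K\sqrt{MS}.\tag{13}$$

Let $a$ be an active $(k+1)$-node. Condition on the types, the absolute values of the second source channel, and its signs at slots of levels below $k$. The words $w_c^*$ of the children are then independent and uniform. Each $G_c(u)$ is a fixed function of $u+w_c^*$.

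Thus the conditional law of $H_a$ is invariant under translations of $V_k$. Its conditional mean $\bar H_a$ does not depend on $z$. Let $\mathbb E^0$ denote expectation given that $a=0$ is an active $(k+1)$-node, and set
$$q_j=\mathbb E^0\Big[\min_{V_k^j}H_a-\bar H_a\Big].$$
By (13),
$$0=q_0\ge q_1\ge\dots\ge q_{S_k}\ge-4B_kJ_k\sqrt{M_kS_k}.$$
By the pigeonhole principle, we can choose $j_k\le S_k-B_{k+1}$ with
$$q_{j_k}-q_{j_k+B_{k+1}}\le8B_kB_{k+1}J_k\sqrt{M_k/S_k}\le Ck^8J_k.$$
This choice uses only the state spaces of levels up to $k$, so the recursion is well defined.

By translation invariance, the left side equals $\mathbb E^0R_a(b)$ for every $b$. Markov's inequality and $J_{k+1}=(k+1)^{12}J_k$ give
$$\mathbb E^0\phi_a\le Ck^{-4}.\tag{14}$$

### B.4 Two distant solver sequences

Fix $K>k_0$. Give the active nodes of levels at least $K$ independent uniform states. Choose the remaining states from higher to lower levels:

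- At an orphan $c$, choose a uniformly random minimizer of $H_c$.
- At a child $c$ of $a$, choose a uniformly random minimizer in $G_c(z_a(\alpha_c))$.

Call the result $z$. Construct $z'$ in the same way, after adding a fixed nonzero element of $Z_K$ to every state of level $K$. Put $y^K=Y(\tau,z)$ and $y'^K=Y(\tau,z')$.

All random choices can be read from the variables $N_v$. These are functions of $x$ and are independent of the types and the second channel. Both outputs are therefore deterministic equivariant functions of $x$.

**Both outputs have law $\mathbb Q$.** Fix the types and a finitely supported state field $g$. Add $g_c$ to each state $z_c$, and add $[g_c]+g_a(\alpha_c)$ to $w_c^*$ at each child $c$ of $a$. This preserves the conditional law of the source, all penalties, and the rules above.

Hence the conditional law of the active states is invariant under every finitely supported translation. It is the product uniform law. The same argument applies to $z'$.

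**Both outputs are asymptotically optimal.** Trees rooted at orphans of levels below $K$ are optimized exactly. A tree rooted at a $K$-node loses at most $4M_{K-1}B_{K-1}J_{K-1}$, by (11). Relative to any stationary choice of states, the excess penalty per site is at most
$$4L_K^{-2}M_{K-1}B_{K-1}J_{K-1}+\sum_{k\ge K}4L_k^{-2}B_kJ_k\longrightarrow0.$$
By B.2, both costs tend to $\mathrm{Cost}(\mathbb P,\mathbb Q)$. This proves part 3.

**The outputs stay apart.** Call an active node $c$ of level $k<K$ *bad* in any of the following cases, where $a$ denotes its parent.

1. It is an orphan.
2. $z_a\ne z_a'$, but $z_a(\alpha_c)=z_a'(\alpha_c)$.
3. $k>k_0$, and $z_a(\alpha_c)+w_c^*$ or $z_a'(\alpha_c)+w_c^*$ is expensive.

A parent has fewer than $D_k$ children of the second kind, since $z_a-z_a'$ is a nonzero polynomial of degree less than $D_k$.

For the third kind, condition as in B.3. Apply (13) to the indicators of expensive symbols, simultaneously for all polynomials in $V_k$. The conditional expected number of such children is at most $2\sum_c\phi_c+2\sqrt{M_kS_k}$.

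By (10), (14) and $M_kL_{k+1}^{-2}=9k^2L_k^{-2}$, the density of bad $k$-nodes is at most
$$Ck^{-4}L_k^{-2}+L_{k+1}^{-2}\big(D_k+2\sqrt{M_kS_k}\big)\le Ck^{-4}L_k^{-2}.$$

Call the active $k_0$-nodes *leaves*. The leaves below a $k$-node lie within distance $2kL_k$ of it and are $L_{k_0}$-separated. There are thus at most $Ck^2L_k^2/L_{k_0}^2$ of them. Leaves that are bad or have a bad ancestor have density at most
$$CL_{k_0}^{-2}\sum_{k\ge k_0}k^{-2}\le\frac{C}{k_0}L_{k_0}^{-2}.$$
For large $k_0$, this is less than half the density of all leaves.

Take any remaining leaf. It has an ancestor of level $K$, whose two states differ. By (12) and the absence of bad nodes, the states differ at every ancestor down to level $k_0+1$. The two words displayed by the leaf then differ as well. Therefore
$$\mathbb E|y_0^K-y_0'^K|^2\ge c_0s_{k_0}^2L_{k_0}^{-2}\qquad\text{for all }K>k_0.$$
If $\Delta$ were zero, both sequences would converge to $\bar T$ in $L^2$ by Theorem 1. Hence $\Delta>0$. ∎

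## Appendix C. Proofs of Theorem 3 and Example 1

We hide a random-field Ising model in the data, using the change of signs of Mattis [13]. Take the following independent i.i.d. families:

- uniform signs $\sigma_v$;
- fields $h_v\sim\mathcal N(0,\varepsilon^2)$;
- weights $J_{v,i}$ and $V_v$, uniform on $[1,2]$.

With $\mathbf e_1,\dots,\mathbf e_d$ the coordinate vectors, define
$$x_v=\big(\sigma_vh_v,\ (J_{v,i}\sigma_v\sigma_{v+\mathbf e_i})_{i\le d},\ \sigma_vV_v\big),\qquad Y(s)_v=\big(s_v,\ (s_vs_{v+\mathbf e_i})_{i\le d},\ 0\big).$$
Let $\mathbb P$ be the law of $x$, and let $\mathbb Q$ be the law of $Y(s)$ for i.i.d. uniform signs $s$. Taking $\sigma$ as the scene verifies (A1) and $\delta(r)=0$ for $r\ge2$. The image $x$ determines $\sigma,h,J$.

Under any plan, put $\tau_v=\sigma_vs_v$. Then
$$\mathbb E\langle x_0,y_0\rangle=\mathbb E\Big[h_0\tau_0+\sum_iJ_{0,i}\tau_0\tau_{\mathbf e_i}\Big].\tag{15}$$
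Conversely, let $\tau$ be an equivariant function of $(h,J)$. Then $\sigma\tau$ is i.i.d. uniform, so $x\mapsto Y(\sigma\tau)$ pushes $\mathbb P$ to $\mathbb Q$.

**Proof of Theorem 3.** In a finite box, maximize $\sum h_v\tau_v+\sum J_{v,i}\tau_v\tau_{v+\mathbf e_i}$ with all outside signs equal to $+1$. The maximizer is almost surely unique. By ferromagnetic monotonicity, it decreases as the box grows. Its limit $\tau^+(h,J)$ is equivariant and cannot be improved by a finite modification.

Replacing $\tau^+$ inside a box of side $n$ by any other sign field changes the boundary terms by $O(n^{d-1})$. Thus $\tau^+$ maximizes (15) among all jointly stationary sign fields. So does $\tau^-(h,J)=-\tau^+(-h,J)$. Both give OT maps, which are distinct if $\Pr(\tau_0^+=-1)<1/2$.

We verify this inequality by the argument of Ding and Zhuang [7]. Fix $J$ and a box, and let $W(h)$ be the maximal value. Let $h^A$ be $h$ with its sign reversed on $A$, and put $X_A=W(h^A)-W(h)$.

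The difference $X_A-X_{A'}$ has the law of $X_{A\triangle A'}$. Given the fields outside $A\triangle A'$, the latter variable is centered and $2$-Lipschitz in each remaining field. Gaussian concentration gives
$$\Pr(|X_A-X_{A'}|\ge u)\le2\exp\Big(-\frac{u^2}{8\varepsilon^2|A\triangle A'|}\Big).\tag{16}$$

We use the coarse-graining estimate of Fisher, Fröhlich and Spencer [8], in the form of [7, Lemma 3.1 and (17)]. For $d\ge3$ and small $\varepsilon$, a family with $X_\varnothing=0$ that satisfies (16) obeys
$$\Pr\Big(\sup_A\frac{|X_A|}{|\partial A|}\ge1\Big)\le e^{-c_d/\varepsilon^2}.$$
Here $A$ ranges over the connected subsets of the box that contain $0$ and have connected complement, and $\partial A$ is the edge boundary.

Suppose the maximizer has $\tau_0=-1$. Let $A$ be the minus cluster of $0$ with its holes filled. Reversing both $\tau$ and $h$ on $A$ shows that $X_A\ge2|\partial A|$, since all weights are at least one. Hence $\Pr(\tau_0^+=-1)\le e^{-c_d/\varepsilon^2}<1/2$ for small $\varepsilon$. ∎

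**Proof of Example 1.** Use the same construction with $d=2$, but take
$$h_v=\sum_i(f_{v,i}-f_{v-\mathbf e_i,i}),$$
where the $f_{v,i}$ are i.i.d. uniform on $[-\frac12,\frac12]$. The linear map $f\mapsto h_I$ is onto for each finite $I$, so every source patch has a density. By stationarity,
$$\mathbb E[h_0\tau_0]=\sum_i\mathbb E[f_{0,i}(\tau_0-\tau_{\mathbf e_i})]\le\sum_i\Pr(\tau_0\ne\tau_{\mathbf e_i}).$$
Each disagreement lowers the weight term in (15) by at least $2$. Thus $\tau\equiv1$ and $\tau\equiv-1$ both maximize (15), and $Y(\sigma)$ and $Y(-\sigma)$ are distinct OT maps. ∎
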